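# A Break-Even Proof of Truthfulness for Two-Stage Elicitation with Non-Crossing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Papakonstantinou, Rogers, Gerding and Jennings on their two-stage mechanism for buying a costly probabilistic estimate. The theorem says that truthful reporting of costs is weakly dominant when the expected score is strictly concave, costs are convex and nondecreasing, and rivals' reported costs do not cross the agent's true costs. Our proof rests on one observation: the runner-up would exactly break even on the winner's contract. A cheaper agent therefore does at least as well, and a dearer one does no better. Truthful reporting of the estimate and individual rationality follow at once. Finally, we show that the mechanism's precision guarantee holds exactly when the winner's marginal cost at the required precision is at most the runner-up's, and that non-crossing costs alone do not ensure this.

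## 1 INTRODUCTION

A centre that buys a forecast usually knows neither what the forecast costs to produce nor how much care went into it. It must therefore use payments to find a cheap supplier, to make that supplier work, and to obtain an honest account of the result.

When costs are known, Clemen [2] and Miller et al. [4] showed how to induce both effort and honesty with a suitably chosen strictly proper scoring rule. Papakonstantinou et al. [5] handled unknown costs by first holding a reverse auction and then scaling the rule to the second-lowest reported cost. Their main theorem states that truthful bidding is weakly dominant, and three companion theorems cover honest estimates, participation and precision. Their analysis uses two lemmas. One locates the optimal precision by intersecting two ratios of derivatives, and the other combines two tangent inequalities. It then argues by contradiction over the possible effects of a misreport. A journal article [6] extends the work.

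We shorten the analysis of [5] by evaluating the contract for the runner-up, for whom it was scaled. In particular:

- We prove the main theorem for the unchanged mechanism, under the convexity and non-crossing conditions that the original proof uses. We need only a one-sentence lemma, and we neither locate the winner's optimal precision nor classify misreports.
- We obtain honest estimates and individual rationality without any non-crossing condition.
- We reduce the precision guarantee to the sign of one derivative. This gives a necessary and sufficient condition on marginal costs, and shows that Theorem 4 of [5] is false if only the costs themselves are assumed not to cross.

The ingredients are not new. Our lemma is the known-cost calibration of [4], and its inequality also occurs as a step within Lemma 2 of [5]. The auction logic is Vickrey's [7]. Break-even reasoning for second-price auctions of contracts appears in DeMarzo et al. [3] and, for scoring rules, in Braverman and Oshri [1]. The latter study a different mechanism, in which contracts differ only by a fee, whereas here the scale of the rule also depends on the bids. Our contribution is to show that the known-cost calibration, together with monotonicity, already contains the main theorem of [5].

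Sections 2 and 3 set out the model and the scoring rules. Section 4 states the mechanism and gives the proofs. Section 5 examines the assumptions, and section 6 concludes.

## 2 THE ELICITATION PROBLEM

We use the model of [5]. A centre wants an estimate, of precision at least $\theta_0>0$, of a quantity $x_0$ that it will observe later. There are $N\ge2$ risk-neutral agents. An agent that chooses precision $\theta>0$ incurs a private cost $c(\theta)$, obtains an estimate $x$, and then believes that $x_0\sim\mathcal N(x,1/\theta)$. Its utility is its payment less its cost. An agent that is not hired has utility zero.

Cost functions, whether true or reported, are differentiable, convex and nondecreasing. (Monotonicity is tacit in [5], where a negative marginal cost would reverse the scoring rule.) Two cost functions are *non-crossing* if they are ordered in the same way at every precision. Inequalities such as $c\le b$ are meant pointwise. As in [5], a report is *weakly dominant* if no other report ever does better.

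## 3 STRICTLY PROPER SCORING RULES

### 3.1 Expected Scores

A scoring rule assigns a score $S(x_0;\hat x,\hat\theta)$ to a report $(\hat x,\hat\theta)$ once $x_0$ is known. It is *strictly proper* if the expected score under the belief $\mathcal N(x,1/\theta)$ is uniquely maximised by reporting $(x,\theta)$. The mechanism uses a rule for which this maximum is a differentiable, strictly concave function $\bar S(\theta)$ of the precision alone, with $\bar S'(\theta_0)>0$.

The quadratic, spherical and logarithmic rules all qualify. For them, $\bar S$ is a positive affine transformation of $\theta^{1/2}$, $\theta^{1/4}$ and $\log\theta$ respectively.

### 3.2 Scaling to a Known Cost

The *contract for* a cost function $b$ pays $\alpha S+\beta$, where

$$\alpha=\frac{b'(\theta_0)}{\bar S'(\theta_0)}\ge 0,\qquad \beta=b(\theta_0)-\alpha\bar S(\theta_0). \tag{1}$$

Since $\alpha\ge0$, the largest expected payment available at precision $\theta$, over all honest and dishonest reports of the estimate, is the concave function $\bar P(\theta)=\alpha\bar S(\theta)+\beta$. Equation (1) says precisely that

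$$\bar P(\theta_0)=b(\theta_0),\qquad \bar P'(\theta_0)=b'(\theta_0). \tag{2}$$

## 4 THE MECHANISM FOR UNKNOWN COSTS

The mechanism of [5] runs as follows.

1. **First Stage**
   - The centre announces $\theta_0$, and every agent reports a cost function.
   - The reports are ranked by their values at $\theta_0$, with ties broken in a fixed order. The lowest wins.
2. **Second Stage**
   - The winner receives the contract for the runner-up's reported cost function.
   - It chooses a precision, reports an estimate, and is paid when $x_0$ is observed.

### 4.1 Economic Properties

Fix an agent with true cost $c$, and let $b$ be the best-ranked report among its rivals. The agent's own report has no effect on $b$. It decides only whether the agent receives the contract for $b$ or nothing. We first show that an agent with cost $b$ would break even on this contract, and then prove the four properties, numbered as in [5].

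**Lemma 1.** $\max_\theta\,[\bar P(\theta)-b(\theta)]=0$.

*Proof.* The function $\bar P-b$ is concave, and by (2) both it and its derivative vanish at $\theta_0$. ∎

**Theorem 1.** *Suppose that the rivals' reports do not cross $c$. Then reporting $c$ is weakly dominant: no other report does better, whatever precision and estimate follow it.*

*Proof.* Losing is worth $0$, and winning is worth

$$V(c)=\sup_\theta\,[\bar P(\theta)-c(\theta)].$$

Raising the cost function cannot raise $V$, and $V(b)=0$ by Lemma 1. If the truthful report wins, then $c\le b$, so $V(c)\ge0$. If it loses, then $c\ge b$, so $V(c)\le0$. Either way, it obtains the better of the only two outcomes. ∎

**Theorem 2.** *At any chosen precision, it is optimal for the winner to report its estimate and precision truthfully, and uniquely so if $b'(\theta_0)>0$.*

*Proof.* The cost is sunk, and the payment is $\alpha S+\beta$ with $S$ strictly proper. Here $\alpha\ge0$, and $\alpha>0$ if $b'(\theta_0)>0$. ∎

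**Theorem 3.** *The mechanism is individually rational: a truthful agent can secure nonnegative expected utility.*

*Proof.* A loser gets $0$. By (2), a winner that chooses $\theta_0$ gets $b(\theta_0)-c(\theta_0)\ge0$. ∎

**Theorem 4.** *If $c'(\theta_0)\le b'(\theta_0)$, the winner prefers $\theta_0$ to every lower precision. The preference is strict if $b'(\theta_0)>0$, in which case every optimal precision satisfies $\theta^*\ge\theta_0$. If instead $c'(\theta_0)>b'(\theta_0)$, no precision $\theta\ge\theta_0$ is optimal.*

*Proof.* The expected utility $U=\bar P-c$ is concave, strictly so if $b'(\theta_0)>0$, and (2) gives $U'(\theta_0)=b'(\theta_0)-c'(\theta_0)$. If this is nonnegative, $U$ is nondecreasing on $(0,\theta_0]$, and strictly increasing there in the strictly concave case. If it is negative, $U'<0$ throughout $[\theta_0,\infty)$. ∎

Note that these proofs do not assume that an optimal precision exists. If none does, Theorem 1 compares suprema. Note also that, barring a tie, a misreport that changes the allocation in Theorem 1 is strictly harmful. It either forgoes at least $b(\theta_0)-c(\theta_0)>0$, or wins a contract on which $\bar P-c\le b-c<0$ at every precision.

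## 5 EVALUATION OF THE ASSUMPTIONS

The proofs are now complete. This section checks that our hypotheses give nothing away relative to [5]. Both examples use two agents, $\theta_0=1$ and the logarithmic rule, so that $\bar P(\theta)=b(1)+b'(1)\log\theta$.

**Non-crossing reports.** Theorem 1 lets the agent's own report cross the others, but applies non-crossing to its rivals' reports. The proof in [5] does the same when it passes from an inequality at $\theta_0$ to its Lemma 2. The condition cannot be dropped. Take $c(\theta)=\theta$ and $b(\theta)=\tfrac34\theta^4$. The truthful report loses, yet underbidding and choosing $\theta=3$ yields $\tfrac34+3\log3-3>0$.

**Touching costs.** Theorem 1 remains true if non-crossing is read more liberally, as "$c\le b$ or $c\ge b$". Only a tie at $\theta_0$ needs attention. In that case $b-c$ has an extremum at $\theta_0$, so $b$ and $c$ share both their value and their slope there, and define the same contract. Lemma 1 applied to $c$ gives $V(c)=0$, and the agent is indifferent.

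**Marginal costs.** The proof of Lemma 1 in [5] infers the ordering of marginal costs from the ordering of costs. This inference is invalid, and that lemma and Theorem 4 of [5] fail without the extra hypothesis. Take

$$c(\theta)=8\theta^2,\qquad b(\theta)=2\theta^3+9\theta.$$

Both are convex and increasing for $\theta>0$ and vanish at zero. They do not cross, because $b(\theta)-c(\theta)=\theta\,[2(\theta-2)^2+1]>0$. Yet the winner maximises $11+15\log\theta-8\theta^2$, and so chooses $\theta^*=\sqrt{15}/4<\theta_0$.

Our Theorem 4 states the hypothesis that the original proof uses and shows that it is necessary. It holds automatically for the linear costs simulated in [5]. We claim no priority for the hypothesis itself: as we recall it, the journal version [6] assumes that the derivatives of the costs do not cross either.

**The slope of the expected score.** The condition $\bar S'(\theta_0)>0$, tacit in [5], follows from the other conditions on the rule. For $\theta<\theta'$, the belief $\mathcal N(x,1/\theta)$ is a mixture of Gaussian beliefs of precision $\theta'$. Under each of these, the report $(x,\theta)$ has expected score at most $\bar S(\theta')$. Hence $\bar S$ is nondecreasing on $(0,\infty)$, and strict concavity makes its derivative positive.

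## 6 CONCLUSIONS

We have shown that, for convex, nondecreasing and non-crossing costs and a strictly concave expected score, the truthfulness of the two-stage mechanism comes down to two facts. The runner-up would break even, and a contract is worth no more to an agent with higher costs. The precision guarantee is a separate matter, decided by marginal costs at $\theta_0$.

The proof of Theorem 1 uses only that the contract is fixed by the rivals' reports and satisfies $V(b)=0$. It therefore applies unchanged to any other payment scheme with these two properties. A natural next step is to ask which such scheme meets the required precision at the least expected cost to the centre.
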